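# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONVERGENCE OF RECURSIVE KERNEL DISCRIMINANT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

We return to the two-class learning problem of Watanabe [16]. From patterns $X_n\in R^N$ with labels $Y_n=\pm1$, he estimated the optimal discriminant function $D$ by

$$D_0=0,\qquad D_n(x)=(1-a_n)D_{n-1}(x)+a_nY_nh_n^{-N}K\Big(\frac{x-X_n}{h_n}\Big),\tag{1.1}$$

where $K$ is a bounded density, $h_n\to0$, $a_n\to0$ and $\sum a_n=\infty$. His Theorem 3.1 concerns continuous class densities, and its proof also uses boundedness. It says that $\int(D_n-D)^2$ tends to zero in mean if $a_nh_n^{-N}\to0$, and almost surely if $\sum a_n^2h_n^{-N}<\infty$. He deduced that the resulting rule is asymptotically optimal, and gave upper bounds for the rates. We replace these sufficient conditions by necessary and sufficient ones.

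The case $a_n=1/n$ goes back to [17] and [18]. Sufficient conditions for the Bayes risk consistency of recursive rules with arbitrary densities are in [5], and the $L^1$ theory of recursive estimates is in [4]. Necessary and sufficient conditions are known for the $L^1$ convergence of the nonrecursive estimate [3]. They are also known, without assuming $h_n\to0$, for one recursive rule whose steps are determined by its bandwidths [8]. A Hilbert space treatment of recursive estimates appears in [1]. The closest work on (1.1) with general steps is [13], which finds the mean integrated squared error and a pointwise law of the iterated logarithm for regularly varying steps of index in $[-1,-1/2)$. An iterated logarithm law for the integrated squared error of the nonrecursive estimate is in [7]. In general stochastic approximation, square summability of the steps can be relaxed when the noise has bounded higher moments [2], [15]. That hypothesis fails here, since the $L^2$ norm of the noise grows like $h_n^{-N/2}$.

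Section 2 contains the formulation and some lemmas. In Sections 3 and 4 we prove the following.

1. If the densities lie in $L^p$ for some $2<p\le\infty$, Theorem 3.1 characterizes mean convergence and almost sure convergence in $L^2$. Neither $a_n$ nor $h_n$ need be monotone or regular. The criteria depend on neither the densities nor the kernel. In particular, the two modes of convergence are equivalent whenever $\sum a_n^\nu<\infty$ for some $\nu$. Among nonincreasing steps, these are exactly the ones for which the equivalence holds for all bandwidths.
2. If $K$ has bounded support, Theorem 3.2 characterizes the sequences for which the rule is asymptotically optimal for all densities, in mean or almost surely. These conditions are strictly weaker than the corresponding ones of Theorem 3.1.
3. For bounded densities and sequences satisfying regularity conditions, Theorem 4.1 determines the exact almost sure order of the $L^2$ error, though not the limiting constant.

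Several tools are borrowed. Reduction to blocks is classical [9], [10]. Lemma 2.3 is the exponential martingale argument of [6] applied to a squared norm. Removing the largest coefficients before applying an exponential bound is the idea of [14], and the ordering in Lemma 3.2 is a weighted form of the smallest-last ordering of graphs [11].

## § 2. The formulation of the problem and Preliminaries.

The pairs $(X_n,Y_n)$ are independent and identically distributed. The labels $1$ and $-1$ stand for classes $A$ and $B$, with prior probabilities $q_A,q_B>0$ and densities $f_A,f_B$. Put

$$f=q_Af_A+q_Bf_B,\qquad D=q_Af_A-q_Bf_B .$$

A discriminant function assigns $x$ to $A$ when it is nonnegative at $x$. The probability of misclassification of $D_n$ exceeds that of $D$ by

$$\Delta_n=\int|D(x)|\,\mathbf 1\{D_n\text{ and }D\text{ classify }x\text{ differently}\}\,dx .$$

**DEFINITION.** The sequence $\{D_n\}$ is AO(I) if $E\Delta_n\to0$, and AO(II) if $\Delta_n\to0$ a.s.

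We assume throughout:

- **(K)** $K\ge0$, $\int K=1$ and $\kappa=\sup K<\infty$.
- **(H)** $0<h_n\le1$ and $h_n\to0$.
- **(A)** $0<a_1\le1$, $0<a_n<1$ for $n\ge2$, $a_n\to0$ and $\sum a_n=\infty$.

The upper bound in (A) is no restriction for convergence in $L^2$, because changing finitely many steps changes $D_n$ by a term tending to zero.

The norm and inner product of $L^2(R^N)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|U|$ is the Lebesgue measure of a set $U$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. Write $K_n(x)=h_n^{-N}K(x/h_n)$ and

$$v_n=h_n^N,\qquad b_n=a_n/\sqrt{v_n},\qquad \ell_n=\log(1/v_n),\qquad t_n=a_1+\dots+a_n .$$

Divide time into the blocks

$$I_k=\{n:k-1<t_n\le k\},\qquad n_k=\max I_k,\qquad n_0=0 .$$

The sum $\sum_{I_k}a_i$ is at most $2$ and tends to $1$. Put

$$\xi_i=Y_iK_i(\cdot-X_i)-K_i*D,\qquad \zeta_i=a_i\xi_i,\qquad S_n=D_n-ED_n,$$

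$$Z_k=\sum_{i\in I_k}\zeta_i,\qquad Z_k^*=\max_{n\in I_k}\Big\|\sum_{i\in I_k,\,i\le n}\zeta_i\Big\|,\qquad Q_{ij}=\frac{a_ia_j}{\max(v_i,v_j)} .$$

**LEMMA 2.1.** *We have $\|\xi_i\|_1\le2$, $|\langle\zeta_i,\zeta_j\rangle|\le4\kappa Q_{ij}$, and*

$$E\|\xi_i\|^2=\|K\|^2/v_i-\|K_i*D\|^2\le\kappa/v_i .$$

*If $f\in L^p$ with $2<p\le\infty$, and $M=\kappa^{1/p}\|f\|_p$, then for all $\phi\in L^2$*

$$E\langle\phi,\xi_i\rangle^2\le Mv_i^{-1/p}\|\phi\|^2 .$$

PROOF. Since $\|D\|_1\le1$, we have $\|\xi_i\|_1\le2$ and $\|\xi_i\|_\infty\le2\kappa/v_i$. These give the bound on inner products. The identity is the variance formula. Finally, by the inequalities of Hölder and Young, $E\langle\phi,\xi_i\rangle^2\le\|f\|_p\|K_i\|_s^2\|\phi\|^2$ with $1/s=1-1/(2p)$, and $\|K_i\|_s^2\le(\kappa/v_i)^{1/p}$. ∎

**LEMMA 2.2.** *For $n\in I_k$,*

$$\|S_n\|\le2e\sum_{j\le k}e^{j-k}Z_j^*,\tag{2.1}$$

$$\|Z_k\|\le\|S_{n_k}\|+\|S_{n_{k-1}}\|+\sum_{i\in I_k}a_i\|S_{i-1}\| .\tag{2.2}$$

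PROOF. We have $S_n=\sum_{i\le n}\zeta_i\prod_{l=i+1}^n(1-a_l)$. The products increase with $i$ and are at most $e^{1+j-k}$ for $i\in I_j$. Summation by parts in each block gives (2.1). Summing $\zeta_i=S_i-S_{i-1}+a_iS_{i-1}$ over $I_k$ gives (2.2). ∎

**LEMMA 2.3.** *Let $\chi_1,\dots,\chi_m$ be independent centred random elements of $L^2$ with partial sums $T_j$, and let $r>0$. Suppose that, for constants $\sigma_i,d_i\ge0$,*

- *$\sum\|\chi_i\|^2\le r^2/2$ a.s.,*
- *$E\langle\phi,\chi_i\rangle^2\le\sigma_i^2\|\phi\|^2$ for all $\phi$,*
- *$|\langle T_{i-1},\chi_i\rangle|\le d_i$ a.s. on $\{\|T_{i-1}\|\le r\}$.*

*Then for $\lambda>0$ and $x_i=\lambda r\sigma_i$,*

$$P\Big[\max_j\|T_j\|>r\Big]\le\exp\Big\{-\frac{\lambda r^2}4+\sum_i\min(x_i,x_i^2)\,e^{\lambda d_i}\Big\}.$$

PROOF. Let $\eta_i=\langle T_{i-1},\chi_i\rangle\mathbf 1\{\max_{j<i}\|T_j\|\le r\}$. Expanding $\|T_j\|^2$ at the first $j$ with $\|T_j\|>r$ shows that the event in question implies $\sum\eta_i>r^2/4$. The $\eta_i$ are martingale differences, $|\eta_i|\le d_i$, and the conditional second moment of $\lambda\eta_i$ is at most $x_i^2$. Since $e^y\le1+y+\min(|y|,y^2)e^{|y|}$, the conditional mean of $e^{\lambda\eta_i}$ is at most $\exp\{\min(x_i,x_i^2)e^{\lambda d_i}\}$. Apply Markov's inequality to $\exp(\lambda\sum\eta_i)$. ∎

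We shall use the Paley–Zygmund inequality $P[T\ge ET/2]\ge(ET)^2/(4ET^2)$ for $T\ge0$, and the following standard consequence.

**LEMMA 2.4.** *If $ET=0$ and $ET^4\le C(ET^2)^2$, then $P[T\ge c(ET^2)^{1/2}]\ge c$, where $c>0$ depends only on $C$.*

PROOF. Hölder's inequality gives $ET_+=E|T|/2\ge(ET^2)^{1/2}/(2\sqrt C)$. Apply the Paley–Zygmund inequality to $T_+$. ∎

## § 3. Convergences.

For a finite set $J$ of indices let $Q(J)=\sum_{i,j\in J}Q_{ij}$. Define

$$V_k=\sum_{i\in I_k}\frac{a_i^2}{v_i},\qquad \pi_k(\varepsilon)=\max\Big\{\prod_{i\in J}v_i:\ J\subset I_k,\ Q(J)\ge\varepsilon\Big\},$$

with $\max\emptyset=0$. Our conditions are

- **(C1)** $V_k\to0$,
- **(C2)** $\sum_k\pi_k(\varepsilon)<\infty$ for every $\varepsilon>0$.

To interpret (C2), suppose that each $X_i$, $i\in J$, falls within distance of order $h_i$ of one fixed point. The product $\prod_Jv_i$ measures the probability of this cluster, and $Q(J)$ measures the squared error it causes. We show that, under (C1), such clusters are the only obstruction to almost sure convergence.

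Put $\ell(J)=\sum_J\ell_i$, $g(J)=\sum_Jb_i$ and $\Gamma_k(\varepsilon)=-\log\pi_k(\varepsilon)$. The number $\sqrt{Q(J)}$ is the $L^2(0,1)$ norm of $\sum_Ja_iv_i^{-1}\mathbf 1_{[0,v_i]}$. Hence $\sqrt Q$ is subadditive, and $\sqrt{Q}\le g$.

For $\beta>1$, sort the indices into the scales $G_s=\{i:\beta^{-s-1}<v_i\le\beta^{-s}\}$, $s\ge0$. If $i\in G_s$ and $j\in G_{s'}$, then $Q_{ij}\le b_ib_j\beta^{(1-|s-s'|)/2}$, and $Q_{ij}\ge b_ib_j\beta^{-1/2}$ when $s=s'$. Therefore

$$\beta^{-1/2}\sum_sg(J\cap G_s)^2\le Q(J)\le C_\beta\sum_sg(J\cap G_s)^2,\tag{3.1}$$

where $C_\beta=\sum_{j\in\mathbb Z}\beta^{(1-|j|)/2}$. In particular $C_2<9$.

**LEMMA 3.1.** *If $V_k\le\varepsilon$ and $\Gamma$ is a finite number with $0<\Gamma\le\Gamma_k(\varepsilon)$, then*

$$\sqrt{Q(J)}\le2\sqrt\varepsilon\,\big(1+\ell(J)/\Gamma\big)\qquad\text{for all }J\subset I_k.\tag{3.2}$$

*Consequently, under (C1) and for any fixed $\gamma>0$, condition (C2) is equivalent to the convergence of $\sum_k\pi_k(\varepsilon)^\gamma$ for every $\varepsilon>0$.*

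PROOF. Run through $J$, closing a group as soon as its $\ell$-sum reaches $\Gamma$. There are at most $1+\ell(J)/\Gamma$ groups. Each group consists of a set with $\ell<\Gamma$, hence with $Q<\varepsilon$, and at most one more index, for which $b_i^2\le V_k\le\varepsilon$. Subadditivity gives (3.2). It follows that $\pi_k(4(m+1)^2\varepsilon)\le\pi_k(\varepsilon)^m$ for $m\ge1$ and large $k$, which gives the equivalence. ∎

**LEMMA 3.2.** *Let $f\in L^p$ with $2<p\le\infty$, and assume (C1). There is $\gamma>0$, depending only on $p$, such that for each $\varepsilon>0$ and all large $k$,*

$$P\big[\|Z_k\|>12\sqrt{\kappa\varepsilon}\big]\le\pi_k(\varepsilon)^\gamma .$$

PROOF. Let $k$ be so large that $V_k\le\varepsilon$ and $\Gamma_k(\varepsilon)>0$. Take $\Gamma$ as in Lemma 3.1, use the scales with $\beta=2$, and put $\mu=64\varepsilon/\Gamma$. We split $I_k$ into three sets $J_0,J_1,J_2$.

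*Step 1: small and large terms.* Let

$$J_2=\{i\in I_k:b_i\le6\sqrt\varepsilon\,\ell_i/\Gamma\},\qquad F_s=(I_k\setminus J_2)\cap G_s .$$

By (3.1) and (3.2),

$$6\sqrt\varepsilon\,\ell(F_s)/\Gamma\le g(F_s)\le3\sqrt\varepsilon\,(1+\ell(F_s)/\Gamma).$$

Hence

$$\ell(F_s)\le\Gamma,\qquad g(F_s)\le6\sqrt\varepsilon .\tag{3.3}$$

*Step 2: removal of a core.* For each $s$ choose $F_s'\subset F_s$ maximizing $g(J)^2-\mu\ell(J)$ over $J\subset F_s$. Comparison with the empty set gives $g(F_s')^2\ge\mu\ell(F_s')$. For $J\subset F_s\setminus F_s'$, comparison with $F_s'\cup J$ gives

$$g(J)^2\le g(F_s'\cup J)^2-g(F_s')^2\le\mu\ell(J).\tag{3.4}$$

Let $J_0=\bigcup_sF_s'$. Suppose that $\ell(J_0)>\Gamma$. By (3.3), some union $J$ of sets $F_s'$ has $\Gamma<\ell(J)\le2\Gamma$. Then (3.1) gives $Q(J)>\mu\Gamma/\sqrt2>45\varepsilon$, whereas (3.2) gives $Q(J)\le36\varepsilon$. This contradiction shows that $\ell(J_0)\le\Gamma$. Thus $Q(J_0)\le16\varepsilon$, and Lemma 2.1 yields

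$$\Big\|\sum_{J_0}\zeta_i\Big\|\le8\sqrt{\kappa\varepsilon}.\tag{3.5}$$

*Step 3: an ordering.* Let $J_1=I_k\setminus(J_0\cup J_2)$. By (3.1) and (3.4), every $J\subset J_1$ satisfies $Q(J)\le9\mu\ell(J)$. So every nonempty $J\subset J_1$ contains an index $i$ with $\sum_{j\in J}Q_{ij}\le9\mu\ell_i$. Put such an index of $J_1$ last, delete it, and repeat. This produces an order $\prec$ on $J_1$ with

$$\sum_{j\prec i}Q_{ij}\le9\mu\ell_i\qquad(i\in J_1).\tag{3.6}$$

List $J_2$ after $J_1$, in any order.

*Step 4: the exponential bound.* Apply Lemma 2.3 to the $\zeta_i$, $i\in J_1\cup J_2$, in this order, with

$$r=4\sqrt{\kappa\varepsilon},\qquad \sigma_i=\sqrt M\,a_iv_i^{-1/(2p)},\qquad d_i=36\kappa\mu\ell_i .$$

Its first two hypotheses follow from Lemma 2.1. The third follows from Lemma 2.1 and (3.6) on $J_1$, and from $r\|\zeta_i\|\le48\kappa\varepsilon\ell_i/\Gamma$ on $J_2$.

Take $\delta=\frac14-\frac1{2p}>0$ and $\lambda=\delta/(36\kappa\mu)$, so that $e^{\lambda d_i}=v_i^{-\delta}$. By (3.3),

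$$\sum_{J_1}x_iv_i^{-\delta}=\lambda r\sqrt M\sum_{J_1}b_iv_i^{1/4}\le6\lambda r\sqrt{M\varepsilon}\sum_{s:\,G_s\cap I_k\ne\emptyset}2^{-s/4}.$$

On $J_2$ we have $\lambda b_i\le C\ell_i$, with $C$ independent of $k$ and $\Gamma$. Hence

$$\sum_{J_2}x_i^2v_i^{-\delta}=\lambda^2r^2M\sum_{J_2}a_ib_iv_i^\delta\le2C\lambda r^2M\max_{I_k}\ell_iv_i^\delta .$$

Since $v_i\to0$, the two sums together are at most $\lambda r^2/8$ for large $k$, uniformly in $\Gamma$. With (3.5) we obtain

$$P\big[\|Z_k\|>12\sqrt{\kappa\varepsilon}\big]\le e^{-\lambda r^2/8}=e^{-\delta\Gamma/1152}.$$

Let $\Gamma$ increase to $\Gamma_k(\varepsilon)$. ∎

**LEMMA 3.3.** *Let $f\in L^2$. There is $c>0$ such that*

$$P\big[\|Z_k\|^2\ge cV_k\big]\ge c\quad\text{for all large }k.\tag{3.7}$$

*If (C1) holds, then also, for each $\varepsilon>0$,*

$$P\big[\|Z_k\|^2\ge c\varepsilon\big]\ge\tfrac12\pi_k(\varepsilon)^2\quad\text{for all large }k.\tag{3.8}$$

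PROOF. Lemma 2.1 and $\|K_i*D\|\le\|D\|$ give

$$E\|Z_k\|^2\sim\|K\|^2V_k .\tag{3.9}$$

Expanding the fourth power gives $E\|Z_k\|^4\le3(4\kappa V_k)^2$. So (3.7) follows from the Paley–Zygmund inequality.

Let $x_0$ be a Lebesgue point of $f_A$ with $f_A(x_0)>0$. Translations and dilations act continuously on $L^2$. Hence there are $\beta>1$ and $\rho>0$ such that

$$\langle K_i(\cdot-x),K_j(\cdot-x')\rangle\ge\tfrac12\|K\|^2(v_iv_j)^{-1/2}$$

whenever $i,j$ lie in the same scale, $|x-x_0|\le\rho h_i$ and $|x'-x_0|\le\rho h_j$.

We may suppose $\pi_k(\varepsilon)>0$. Let $J$ attain this maximum, and let $\mathcal E$ be the event that $Y_i=1$ and $|X_i-x_0|\le\rho h_i$ for all $i\in J$. For large $k$,

$$P[\mathcal E]\ge\prod_J(cv_i)\ge\pi_k(\varepsilon)^2 .$$

On $\mathcal E$, positivity of $K$ and (3.1) give $\|\sum_Ja_iY_iK_i(\cdot-X_i)\|\ge c_0\sqrt{Q(J)}$, with $c_0>0$ depending only on $K$. The centring is negligible, because

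$$\Big\|\sum_Ja_iK_i*D\Big\|\le\|D\|\sum_Ja_i\le\|D\|\Big(Q(J)\max_{I_k}v_i\Big)^{1/2}.$$

Finally, $\sum_{I_k\setminus J}\zeta_i$ is independent of $\mathcal E$ and has mean square at most $\kappa V_k\to0$. For large $k$ its norm is below $c_0\sqrt\varepsilon/4$ with probability at least $1/2$. This proves (3.8). ∎

**THEOREM 3.1.** *Assume (K), (H), (A), and let $f\in L^p$ for some $2<p\le\infty$.*

(i) *$E\|D_n-D\|^2\to0$ if and only if (C1) holds.*

(ii) *$\|D_n-D\|\to0$ a.s. if and only if (C1) and (C2) hold. If either fails, the probability of convergence is zero.*

PROOF. We have

$$ED_n-D=(1-a_n)(ED_{n-1}-D)+a_n(K_n*D-D)$$

and $\|K_n*D-D\|\to0$. By (A), $\|ED_n-D\|\to0$. It remains to consider $S_n$.

(i) Doob's inequality gives $E(Z_k^*)^2\le4\kappa V_k$. So (C1) is sufficient, by (2.1) and Minkowski's inequality. It is necessary by (2.2) and (3.9).

(ii) Under (C1), Ottaviani's inequality [10] gives, for fixed $r>0$ and large $k$,

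$$P[Z_k^*>2r]\le\frac{P[\|Z_k\|>r]}{1-\kappa V_k/r^2}.$$

If (C2) also holds, the right side is summable by Lemmas 3.1 and 3.2. Thus $Z_k^*\to0$ a.s., and $S_n\to0$ a.s. by (2.1).

If (C1) fails, (3.7) gives $\sum_kP[\|Z_k\|>r]=\infty$ for some $r>0$. If (C1) holds and (C2) fails, the same follows from (3.8) and Lemma 3.1. The $Z_k$ are independent, so $\limsup\|Z_k\|>0$ a.s. By (2.2), $P[S_n\to0]=0$. ∎

**COROLLARY 3.1.1.** *Let $f$ be as in Theorem 3.1.*

(i) *If $\sum a_n^\nu<\infty$ for some $\nu>0$, then $\|D_n-D\|^2\to0$ a.s. if and only if it does so in mean. In particular, $a_nh_n^{-N}\to0$ then suffices for almost sure convergence.*

(ii) *If $a_n$ is nonincreasing and $\sum a_n^\nu=\infty$ for every $\nu>0$, there are bandwidths satisfying (H) for which convergence holds in mean but not almost surely.*

PROOF. Let $\bar a_k=\max_{I_k}a_i$.

(i) Assume (C1), and let $J\subset I_k$ satisfy $Q(J)\ge\varepsilon$. Suppose that $J$ has $m'$ indices with $v_i\le\bar a_k$ and $m''$ others. Then

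$$\sqrt\varepsilon\le g(J)\le\sqrt{m'V_k}+m''\sqrt{\bar a_k}.$$

So either $m'\ge\varepsilon/(4V_k)$ or $m''\ge\frac12\sqrt{\varepsilon/\bar a_k}$. In both cases $\prod_Jv_i\le\bar a_k^{m'}2^{-m''}\le\bar a_k^\nu$ for large $k$. This gives (C2).

(ii) Since $\sum_{I_k}a_i^{\nu+1}\le2\bar a_k^\nu$, the series $\sum_k\bar a_k^\nu$ diverges for every $\nu$. Choose integers $m_k\to\infty$ so slowly that $m_k\bar a_k\to0$ and $\sum_k\bar a_{k+1}^{2m_k}=\infty$. For large $k$, the block $I_k$ contains a set $J$ of $m_k$ consecutive indices whose steps differ by a factor of at most $2$. Otherwise we would have $\sum_{I_k}a_i\le2m_k\bar a_k$, which tends to zero.

Set $v_i=(\sum_Ja_j)^2$ on $J$, and $v_i=\sqrt{a_i}$ elsewhere. Then $V_k\le2/m_k+2\sqrt{\bar a_k}\to0$. But $Q(J)=1$, so $\pi_k(1)\ge\bar a_{k+1}^{2m_k}$ and (C2) fails. ∎

The criterion becomes a simple series under the following condition.

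- **(R)** The ratios $a_i/a_j$ and $h_i/h_j$, for $i,j\in I_k$, are bounded uniformly in $k$.

**COROLLARY 3.1.2.** *Let $f$ be as in Theorem 3.1 and assume (R). Then $\|D_n-D\|\to0$ a.s. if and only if $a_nh_n^{-N}\to0$ and*

$$\sum_na_n\exp\Big\{-\varepsilon\,\frac{h_n^{N/2}\log(1/h_n)}{a_n}\Big\}<\infty\qquad\text{for every }\varepsilon>0.$$

PROOF. Let $a,v$ be the values at $n_k$. Then $\#I_k\asymp1/a$, $V_k\asymp a/v$, and $Q(J)\asymp(\#J)^2a^2/v$. If $a/v\to0$, the number $\sqrt{\varepsilon v}/a$ tends to infinity and is $o(\#I_k)$. Hence $\Gamma_k(\varepsilon)\asymp\sqrt{\varepsilon v}\,\log(1/v)/a$ for large $k$, with constants independent of $\varepsilon$. Since $\sum_{I_k}a_n\to1$, the series condition is equivalent to (C2). ∎

We turn to asymptotic optimality. Put $w_i=a_i/\prod_{j=2}^i(1-a_j)$, so that $D_n$ is a positive multiple of $\sum_{i\le n}w_iY_iK_i(\cdot-X_i)$. A very narrow kernel can spoil the $L^2$ error while affecting few decisions. We therefore cap the weights.

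Suppose $\sum v_n=\infty$. For each $n$ with $\sum_{i\le n}v_i>1$ there is a unique $\tau_n>0$ such that

$$u_{n,i}=\min(v_i,\,w_i/\tau_n)\quad\text{satisfies}\quad\sum_{i\le n}u_{n,i}=1 .$$

The sequence $\tau_n$ increases. Put

$$W_n=\sum_{i\le n}u_{n,i}^2/v_i,\qquad H_k=\{n:2^{k-1}<\tau_n\le2^k\}.$$

Let $m_k(\varepsilon)$ be the least size of a set $J\subset H_k$ with $\sum_Ju_{i,i}\ge\varepsilon$, or $\infty$ if there is none. The conditions are now

- **(C3)** $\sum v_n=\infty$ and $W_n\to0$,
- **(C4)** $\sum_ke^{-m_k(\varepsilon)}<\infty$ for every $\varepsilon>0$.

**THEOREM 3.2.** *Assume (K), (H), (A), and let $K$ have bounded support.*

(i) *$\{D_n\}$ is AO(I) for all priors and all densities if and only if (C3) holds.*

(ii) *$\{D_n\}$ is AO(II) for all priors and all densities if and only if (C3) and (C4) hold.*

*The conditions remain necessary if only continuous densities with bounded support are considered.*

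PROOF. Let $\omega=|\{K>0\}|$. Call $i\le n$ *capped at $n$* if $u_{n,i}=v_i$. The sum of $v_i$ over these indices is at most $W_n$, and $W_n\le1$.

*Sufficiency in* (i). Under (C3) we have $u_{n,i}\to0$ for fixed $i$, so $\tau_n\to\infty$. For $n\in H_k$ put

$$y_{k,i}=\min(v_i,2^{-k}w_i),\qquad \tilde D_n=\sum_{i\le n}y_{k,i}Y_iK_i(\cdot-X_i),\qquad s_n=\sum_{i\le n}y_{k,i}.$$

Since $u_{n,i}/2\le y_{k,i}\le u_{n,i}$, we have $1/2\le s_n\le1$ and

$$\|E\tilde D_n-s_nD\|_1\le\sum_{i\le n}u_{n,i}\|K_i*D-D\|_1\to0 .$$

The functions $D_n$ and $\tilde D_n$ classify alike outside a set of measure at most $\omega W_n$. Where $\tilde D_n$ and $D$ classify differently, $|D|\le2|\tilde D_n-s_nD|$. Thus for any ball $U$, with $\|\phi\|_U=\int_U|\phi|$,

$$\Delta_n\le\int_{U^c}|D|+2\Big\|\sum_{i\le n}y_{k,i}\xi_i\Big\|_U+o(1),\tag{3.10}$$

where $o(1)$ is nonrandom. The norm has mean at most $(\kappa|U|W_n)^{1/2}$. Since $U$ is arbitrary, AO(I) follows.

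*Sufficiency in* (ii). We show that the norm in (3.10) tends to zero a.s. Fix an integer $r$, and let $m$ be the last index with $\tau_m\le2^{k-r}$. Separating the indices capped at $m$ gives $\sum_{i\le m}y_{k,i}\le2^{-r}+W_m$, and $m\to\infty$ with $k$. As $\|\xi_i\|_1\le2$ and $r$ is arbitrary, it suffices to prove that

$$T_k=\max_{n\in H_j}\Big\|\sum_{i\in H_j,\,i\le n}y_{k,i}\xi_i\Big\|_U\to0\quad\text{a.s.}$$

when $k-j\ge0$ is fixed. Empty blocks are ignored.

Let $n_j'=\max H_j$. On $H_j$ we have $y_{k,i}\le u_{i,i}\le2u_{n_j',i}$, so $\sum_{H_j}u_{i,i}\le2$. Delete the $m_j(\varepsilon)-1$ indices with the largest $u_{i,i}$, or all indices if $m_j(\varepsilon)=\infty$. The resulting maximum $T_k'$ satisfies $T_k\le T_k'+2\varepsilon$. Doob's inequality gives $ET_k'\le4(\kappa|U|W_{n_j'})^{1/2}\to0$.

The remaining indices have $u_{i,i}\le2/m_j(\varepsilon)$. Changing the $i$-th observation changes $T_k'$ by at most $c_i=2u_{i,i}$, and $\sum c_i^2\le16/m_j(\varepsilon)$. McDiarmid's inequality [12] gives

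$$P[T_k'>ET_k'+\varepsilon]\le\exp\Big(-2\varepsilon^2\Big/\sum c_i^2\Big)\le\exp(-\varepsilon^2m_j(\varepsilon)/8).$$

Keeping the largest terms of a minimal set shows that $m_j(\varepsilon/l)\le m_j(\varepsilon)/l+1$ for $l\ge1$. So the last bound is summable under (C4), and $T_k\to0$ a.s.

*Necessity in* (i). Let $U$ be the unit ball. Choose a continuous density $f$ of bounded support that equals a constant $f_0>0$ on $U-h\operatorname{supp}K$ for all $0<h\le1$. Take $f_A=f_B=f$ and $q_A=(1-\delta)/2$, where $0<\delta\le1/4$. Then labels and patterns are independent, $EY_i=-\delta$, and

$$\Delta_n\ge\delta f_0\,|\{x\in U:D_n(x)\ge0\}| .\tag{3.11}$$

For $x\in U$ put $\eta_i=w_iK_i(x-X_i)$ and $\sigma^2=\sum_{i\le n}\eta_i^2$. Suppose (C3) fails. We claim that, for infinitely many $n$ and all $x\in U$,

$$P\Big[\sum_{i\le n}\eta_i\le C\sigma\Big]\ge c,\tag{3.12}$$

with $c,C$ independent of $n$, $x$ and $\delta$.

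Note that $P[\eta_i>0]\le f_0\omega v_i$. If $\sum v_i<\infty$, the number of nonzero $\eta_i$ has bounded mean, and (3.12) follows from the inequalities of Markov and Cauchy–Schwarz.

Otherwise $W_n$ is bounded away from zero along a subsequence. Put $\eta_i'=u_{n,i}K_i(x-X_i)$, so that $\eta_i'\le\min(\kappa,\eta_i/\tau_n)$. The sum $\sum\eta_i'^2$ has mean $f_0\|K\|^2W_n$, and variance at most $\kappa^2$ times this mean. By the Paley–Zygmund inequality, $P[\sigma\ge c\tau_n]\ge2c$ for some $c>0$. If $H$ counts the capped indices with $\eta_i>0$, then

$$\sum\eta_i\le\sigma\sqrt H+\tau_n\sum\eta_i',\qquad EH\le f_0\omega,\qquad E\sum\eta_i'=f_0 .$$

Markov's inequality now gives (3.12).

Conditionally on the patterns, Lemma 2.4 shows that $\sum(Y_i+\delta)\eta_i\ge c_0\sigma$ with probability at least $c_0$, an absolute constant. For $\delta\le c_0/C$ we obtain $P[D_n(x)\ge0]\ge cc_0$. By (3.11), AO(I) fails.

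*Necessity in* (ii). Since $0\le\Delta_n\le1$, AO(II) implies AO(I). So we may assume (C3), and that $\sum e^{-m_k(\varepsilon)}=\infty$ for some $\varepsilon$. Use the same problem with $\delta\le\varepsilon/4$. Consider only those $k$ with $m_k(\varepsilon)<\infty$, and let $J_k$ attain $m_k(\varepsilon)$. The events $\mathcal E_k=\{Y_i=1\text{ for all }i\in J_k\}$ are independent, and $q_A>1/e$. Hence infinitely many occur a.s.

Let $\hat D_k$ be $\tilde D_{n_k'}$ with the labels in $J_k$ replaced by $1$. Then

$$E\hat D_k\ge f_0(\varepsilon/2-\delta)\ge f_0\varepsilon/4\ \text{ on }U,\qquad E\|\hat D_k-E\hat D_k\|^2\le\kappa W_{n_k'}\to0 .$$

So the event $\mathcal F_k$ that $\hat D_k>0$ on at least half of $U$ has probability at least $1/2$ for large $k$. It is independent of $(\mathcal E_j)_{j\ge k}$. Decomposing according to the last $\mathcal E_k$ that occurs in a finite range, we get for large $k_0$

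$$P\Big[\bigcup_{k\ge k_0}(\mathcal E_k\cap\mathcal F_k)\Big]\ge\tfrac12P\Big[\bigcup_{k\ge k_0}\mathcal E_k\Big]=\tfrac12 .$$

On $\mathcal E_k\cap\mathcal F_k$, (3.11) gives $\Delta_{n_k'}\ge\delta f_0(|U|/2-\omega W_{n_k'})$. Thus AO(II) fails. ∎

**NOTE ON DENSITY ESTIMATION.** The proofs of Theorem 3.1, its corollaries and Theorem 4.1 below do not use $q_B>0$. With $Y_n\equiv1$, they apply to the recursive density estimates of [13], [17] and [18].

## § 4. Rates of Convergences.

Put $L_n=\log(e+t_n)$, $B_n=\|ED_n-D\|$, and

$$R_n=\sqrt{\frac{a_n}{v_n}}+\sqrt{a_nL_n}+\frac{a_nL_n}{\sqrt{v_n}\,\log(e+a_nL_n/v_n)} .\tag{4.1}$$

Call a positive sequence $r_n$ *admissible* if, for some $C$ and $0\le\gamma<1$,

$$r_m\le Ce^{\gamma(t_n-t_m)}r_n\qquad\text{for all }m\le n .$$

Such a sequence decays more slowly than the algorithm forgets, and $e^{-t_n}=o(r_n)$. Admissibility plays the part of conditions (4.2) and (4.3) of [16].

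**THEOREM 4.1.** *Assume (K), (H), (A) and (R), and let $f$ be bounded. Suppose that $R_n$ is admissible and tends to zero. Then*

$$\limsup_{n\to\infty}\frac{\|D_n-ED_n\|}{R_n}\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\|D_n-D\|}{R_n+B_n}$$

*are almost surely equal to finite positive constants.*

PROOF. Let $k$ be large, and let $a,v,L,R$ be the values at $n_k$. By (R), $R_n\asymp R$ on $I_k$, $\#I_k\asymp1/a$ and $V_k\asymp a/v$. Also $\log k\le L\le2\log k$. Put $z=aL/v$, and let $\Lambda$ be the sum of the last two terms of (4.1) at $n_k$. Then

$$\Lambda^2=aL\Big(1+\frac{\sqrt z}{\log(e+z)}\Big)^2\ge c\,aL\sqrt{e+z}.\tag{4.2}$$

*Upper bound.* Apply Lemma 2.3 to the $\zeta_i$, $i\in I_k$, in their natural order, with

$$r=C_1R,\qquad\sigma_i=\sqrt M\,a_i,\qquad d_i=2\sqrt\kappa\,b_ir,\qquad\lambda=12L/r^2 .$$

If $C_1$ is large, then $4\kappa V_k\le r^2/2$ and $\lambda d_i\le\frac12\log(e+z)$. Moreover, by (4.2),

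$$\sum_ix_i^2e^{\lambda d_i}\le CL^2a\sqrt{e+z}/r^2\le L .$$

Hence $P[Z_k^*>C_1R]\le e^{-2L}\le k^{-2}$. The Borel–Cantelli lemma, (2.1) and admissibility give $\|S_n\|=O(R_n)$ a.s.

*Lower bound.* We show that

$$P[\|Z_k\|\ge cR]\ge1/k\qquad\text{for large }k.\tag{4.3}$$

In view of (3.7), it suffices to prove this with $\Lambda$ in place of $R$.

Take $x_0$ as in Lemma 3.3, and $\rho>1$ with $\int_{|y|\le\rho-1}K\ge1/2$. Let $\phi$ be the indicator of the ball about $x_0$ of radius $\rho\max_{I_k}h_i$, so that $\|\phi\|^2\asymp v$. Put $\eta_i=\langle\phi,\zeta_i\rangle$. If $Y_i=1$ and $|X_i-x_0|\le h_i$, then $\eta_i\ge a_i(1/2-Cv)$. Together with Lemma 2.1, this gives

$$|\eta_i|\le Ca,\qquad E\eta_i^2\asymp a^2v,\qquad P[\eta_i\ge2c_1a]\ge c_1v$$

for some $c_1>0$.

Divide $I_k$ into $m\le\#I_k$ groups of nearly equal size, and put $\theta=v/(am)$. We claim that the sum $T$ of the $\eta_i$ over any group satisfies

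$$P\big[T\ge ca\sqrt{1+\theta}\big]\ge c\min(\theta,1).\tag{4.4}$$

First let $\theta\le\theta_0$, a small constant. For $i$ in the group, consider the event

$$\{\eta_i\ge2c_1a\}\cap\Big\{\eta_j<2c_1a\text{ for all }j\ne i,\ \ \sum_{j\ne i}\eta_j\ge-c_1a\Big\},$$

where $j$ runs over the group. These events are disjoint and imply $T\ge c_1a$. The two factors are independent, and by Chebyshev's inequality the second has probability at least $1-C\theta\ge1/2$. Summing over $i$ gives (4.4). If $\theta>\theta_0$, then $ET^2\asymp a^2\theta$ and $ET^4\le Ca^4(\theta+\theta^2)$, so (4.4) follows from Lemma 2.4.

Now take $m=\lfloor c_2L/\log(e+z)\rfloor$ with $c_2$ small. Since $R\to0$, we have $z=o(L)$ and $L=o(1/a)$. Hence $m\to\infty$ and $m\le L\le\#I_k$. Also $1/\theta\le z$. By independence of the groups,

$$P\big[\langle\phi,Z_k\rangle\ge cma\sqrt{1+\theta}\big]\ge e^{-Cm\log(e+z)}\ge e^{-L/2}\ge1/k .$$

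On this event $\|Z_k\|\ge c(\sqrt{am}+ma/\sqrt v)$. The first term is at least $c\Lambda$ when $z\le1$, and the second is at least $c\Lambda$ when $z\ge1$. This proves (4.3).

By independence of the blocks, $\limsup\|Z_k\|/R_{n_k}>0$ a.s. Since $R_{n_{k-1}}\le CR_{n_k}$, (2.2) gives $\limsup\|S_n\|/R_n>0$ a.s.

*Conclusion.* Changing finitely many observations changes $D_n$ by $O(e^{-t_n})=o(R_n)$ in norm. By the zero-one law both upper limits are constants. Both are finite, and the first is positive.

Suppose the second is zero. By (2.1), Doob's inequality and admissibility, $E\|S_n\|^2\le CR_n^2$. So the ratios $\|D_n-D\|/(R_n+B_n)$ are uniformly integrable, and

$$B_n\le E\|D_n-D\|=o(R_n+B_n).$$

Then $B_n=o(R_n)$, and therefore $\|S_n\|=o(R_n)$ a.s. This is a contradiction. ∎

**COROLLARY 4.1.1.** *In addition to the hypotheses of Theorem 4.1, let $f_A,f_B$ be Lipschitz with bounded supports, let $\int|y|K(y)\,dy<\infty$, and let $h_n$ be admissible. Then $\|D_n-D\|$ and $\Delta_n$ are $O(h_n+R_n)$ a.s.*

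PROOF. We have $\|D(\cdot-y)-D\|\le C|y|$, so $\|K_i*D-D\|\le Ch_i$. Therefore

$$B_n\le e^{-t_n}\|D\|+C\sum_{i\le n}a_ie^{-(t_n-t_i)}h_i\le Ch_n .$$

Finally, $\Delta_n\le|\operatorname{supp}f|^{1/2}\|D_n-D\|$. ∎

**EXAMPLES.** In the statements on $L^2$ errors, $f$ is bounded. In those based on Theorem 3.2, $K$ has bounded support.

(a) Let $a_n=n^{-\alpha}$ and $h_n^N=n^{-\beta}$, with $0<\beta<\alpha\le1$. Theorem 4.1 applies, and $\|D_n-ED_n\|^2$ has exact almost sure order $n^{-(\alpha-\beta)}$. Theorem 4.2 of [16] needs $\beta<2\alpha-1$, and for this term it yields only exponents smaller than $(\alpha-\beta)-(1-\alpha)$. For the densities and kernels of Corollary 4.1.1, the choice $h_n=n^{-\alpha/(N+2)}$ gives $\Delta_n=O(n^{-\alpha/(N+2)})$ a.s., with no logarithmic factor.

(b) Let $a_n=(\log n)^{-\alpha}$ and $h_n^N=(\log n)^{-\beta}$ for $n\ge3$, with $0<\beta<\alpha$. Mean convergence holds, while $\sum a_n^2h_n^{-N}=\infty$. By Corollary 3.1.2,

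$$\|D_n-D\|\to0\ \text{ a.s.}\quad\text{if and only if}\quad\alpha\ge1+\beta/2 .$$

For large $n$ no index is capped, $u_{n,n}\sim a_n$ and $\log\tau_n\sim t_n$. Hence $m_k(\varepsilon)\sim\varepsilon(\log k)^\alpha$ for small $\varepsilon$, and AO(II) holds for all priors and densities if and only if $\alpha>1$.

Each term of (4.1) is needed. The first, second and third dominate for $(\alpha,\beta)=(4,2)$, $(4,\frac12)$ and $(\frac32,\frac34)$, respectively.

(c) Let $a_n=1/n$. Then $w_i=1$ and $m_k(\varepsilon)\ge\varepsilon2^{k-1}$, so (C4) is automatic. Take $h_n^N=n^{-1/2}$ for odd $n$ and $h_n^N=2^{-n}$ for even $n$. Then $\tau_n\sim n/2$ and $W_n\to0$, while $V_k\to\infty$. The rule is AO(II) for all priors and densities, although $D_n$ converges to $D$ in $L^2$ neither in mean nor almost surely.
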